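# A Short Proof of Weak Convergence in the Log-Linear Forward Intensity Model, with a Corrected Cross-Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval prediction in the log-linear forward intensity model rests on a theorem of Wang, Ye and Tang (2026): the estimators of the two functional parameters are uniformly strongly consistent and jointly asymptotically Gaussian. We give a short proof under the same boundedness, moment and nondegeneracy conditions, with the usual conventions that covariates are left-continuous and administrative censoring is known at entry. Concavity reduces the problem to averages at the true parameter, and one sequence of partitions controls those averages. No Donsker theorem or functional derivative is invoked. The published theorem also asserts that the limiting covariance is block diagonal. We prove this when the exponent in the covariate increment condition satisfies $q>1$, and when the covariate paths are continuous. For $q=1$, which the published conditions allow, an explicit example shows that it can fail, and we give the correct covariance.

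**Keywords:** concavity, forward intensity, landmark analysis, time-to-event analysis, weak convergence

## 1. Introduction

A prediction of a future event is more useful when it comes with a measure of its uncertainty. If the covariates change over time, the prediction is made from a landmark time and accumulates estimated risks over a range of horizons. Its sampling error therefore depends on an entire estimated function, and a limit theorem that is uniform in the horizon is needed.

Landmark analysis (van Houwelingen, 2007) and partly conditional models (Zheng and Heagerty, 2005) describe future risk directly in terms of current information. Duan et al. (2012) proposed a log-linear model of this kind, the forward intensity model. For its continuous-time version, Wang et al. (2026, Theorem 1) studied composite likelihood estimators of two functional parameters, one for the event time and one for the censoring time. Their theorem states uniform strong consistency and weak convergence to a Gaussian process with block-diagonal covariance.

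The only earlier proof that we know is theirs, which follows the general theory of infinite-dimensional Z-estimators. It combines two Donsker theorems to control the score jointly in the parameter and the horizon, and it proves consistency by a separation argument. It then verifies stochastic equicontinuity, Fréchet differentiability and continuous invertibility of the derivative. Related limit theorems for estimators defined pointwise in time appear in Fine et al. (2004).

We replace these steps by two elementary arguments. First, the estimation error solves an exact $p\times p$ linear system whose matrix is squeezed between two multiples of the information at the truth. This gives existence, consistency and linearization together. Second, the score and the information at the truth are controlled by partitioning the horizons according to the expected variation of the covariate. Beyond basic probability, we import only Bernstein's bound for a finite maximum and the finite-partition criterion for weak convergence.

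These ideas have precedents. The use of concavity follows Andersen and Gill (1982) and Hjort and Pollard (1993), and Kato (2009) extended it to estimators indexed by a parameter. The matrix comparison is of the kind used by Bach (2010, Propositions 1 and 2) for logistic regression. Our partitions yield brackets, and the few lines of chaining that we include are a simple case of the classical argument for the bracketing central limit theorem (Ossiander, 1987). For bounded processes with $L_1$-Lipschitz increments and no random time shift, see van der Vaart and Wellner (1996, Example 2.11.14).

One clause of the published theorem is false as stated. The off-diagonal covariance blocks need not vanish when $q=1$ in Condition (A2) below. We prove that clause for every $q>1$ and for continuous covariates, and we refute it for $q=1$. All the other conclusions, including the published diagonal blocks, are proved for every $q\ge1$.

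Section 2 describes the model. Section 3 defines the estimators and states the theorem. Section 4 presents the counterexample, and Section 5 discusses its consequences. The proofs are in Appendix A.

## 2. The Forward Intensity Model

### 2.1 Forward Intensity

A subject has an event time $T$, a random censoring time $C$, an administrative censoring time $\tilde C$, and a covariate process $Z(t)\in\mathbb R^p$. Its history is a filtration $(\mathcal F_t)$. We adopt the customary conventions that $T$ and $C$ are stopping times, that $\tilde C$ is $\mathcal F_0$-measurable, and that $Z$ is adapted with left-continuous paths. Some convention on paths is necessary, because the likelihood evaluates $Z$ at random times.

For a landmark time $t>0$ and a horizon $u\ge0$, the forward intensity of $T$ is

$$
\lambda_{T,t}(u)=\lim_{h\downarrow0}\frac{P(t+u\le T<t+u+h\mid\mathcal F_t,T\ge t)}{h\,P(T\ge t+u\mid\mathcal F_t,T\ge t)},
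$$

and the predictive survival function is

$$
P(T\ge t+u\mid \mathcal F_t,T\ge t)=\exp\Big\{-\int_0^u\lambda_{T,t}(v)\,dv\Big\}. \tag{1}
$$

The same definitions apply to $C$. The model of Wang et al. (2026) assumes that $T$ and $C$ are conditionally independent given $\mathcal F_t$ and $T\wedge C\ge t$, for every $t>0$, and that

$$
\lambda_{j,t}(u)=\exp\{\gamma_j(u)^\top Z(t)\},\qquad j\in\{T,C\}. \tag{2}
$$

Here $\gamma_T=\alpha_0$ and $\gamma_C=\beta_0$ are the true functional parameters.

### 2.2 Forecast Revisions

Put $X=\min(T,C,\tilde C)$, $\delta_T=I\{T\le X\}$ and $\delta_C=I\{C\le X\}$. For $t>u$, define

$$
R_j(t,u)=I\{X>t\}\{\lambda_{j,t}(0)-\lambda_{j,t-u}(u)\}.
$$

This is the difference, for a subject still at risk, between the current intensity and its forecast made $u$ time units earlier. It has conditional mean zero given $\mathcal F_{t-u}$, a form of the consistency condition of Jewell and Nielsen (1993). We will see that it also determines the covariance between the two estimators.

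## 3. Methodology

### 3.1 Data and Estimation

We observe $n$ independent copies of $D=\{X,\delta_T,\delta_C,Z(t);0\le t\le X\}$. Let $\mathbb P_n$ be their empirical measure, write $Pg=Eg(D)$, and put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

Fix $\tau>0$. For $u\in[0,\tau]$, the composite likelihood estimator $\hat\gamma_{j,n}(u)$ maximizes

$$
\ell_{j,n}(a;u)=\mathbb P_n\Big[\delta_jI\{X>u\}\,a^\top Z(X-u)-\int_0^{(X-u)_+}e^{a^\top Z(t)}dt\Big] \tag{3}
$$

over $a\in\mathbb R^p$. We set it to zero if there is no unique maximizer, and we write $\hat\alpha_n=\hat\gamma_{T,n}$ and $\hat\beta_n=\hat\gamma_{C,n}$.

Define

$$
\begin{aligned}
B_j(t,u)&=\int_0^{(t-u)_+}Z(v)\lambda_{j,v}(u)\,dv,\\
\psi_j(u)&=\delta_jI\{X>u\}Z(X-u)-B_j(X,u),\\
w_j(u)&=\int_0^{(X-u)_+}Z(t)Z(t)^\top\lambda_{j,t}(u)\,dt .
\end{aligned}
$$

Thus $\psi_j$ and $w_j$ are the score and the information of one subject at the truth. Let

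$$
W_j(u)=Pw_j(u),\qquad \varrho_{jk}(u,s)=P\,\psi_j(u)\psi_k(s)^\top,\qquad j,k\in\{T,C\}.
$$

In the notation of Wang et al. (2026), $\psi_T=\psi(\alpha_0;D)$, $\psi_C=\vartheta(\beta_0;D)$ and $W_j(u)=W(u;\gamma_j)$.

### 3.2 Weak Convergence

We use $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|$ for its supremum over $[0,\tau]$. The following are the conditions of Wang et al. (2026). The choice of norm affects only the constants, and we need (A1) only at the truth.

**(A1)** $\|\alpha_0\|\le K_0$ and $\|\beta_0\|\le K_0$.

**(A2)** $|Z(t)|\le K_1$ for all $t$. For some $q\ge1$ and $K_2<\infty$,
$$
E|Z(t)-Z(s)|^q\le K_2|t-s|^q\quad\text{for all } s,t\ge0 .
$$
Moreover, $P(X\ge\tau)>0$, and the smallest eigenvalue $\lambda_{\min}$ of $P\int_0^{(X-\tau)_+}Z(t)Z(t)^\top dt$ is positive.

**(A3)** $T$ and $C$ have densities that are bounded on $[0,\tau]$, and $EX^2<\infty$.

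No continuity of $\alpha_0$ or $\beta_0$ is assumed.

**Theorem 1** *In the model of Section 2.1, suppose that (A1)–(A3) hold.*

*(i) Almost surely, for all large $n$, the function (3) has a unique maximizer for every $u\in[0,\tau]$. Moreover, $\|\hat\alpha_n-\alpha_0\|\to0$ and $\|\hat\beta_n-\beta_0\|\to0$ almost surely.*

*(ii) The process $\sqrt n(\hat\alpha_n-\alpha_0,\ \hat\beta_n-\beta_0)$ converges weakly in $(\ell^\infty[0,\tau])^{2p}$ to a tight centered Gaussian process with covariance blocks*

$$
\rho_{jk}(u,s)=W_j(u)^{-1}\varrho_{jk}(u,s)W_k(s)^{-1},\qquad j,k\in\{T,C\}.
$$

*(iii) The blocks $\rho_{TC}(u,s)$ and $\rho_{CT}(u,s)$ vanish when $u=s$. They vanish for all $u,s\in[0,\tau]$ if $q>1$ or if $Z$ has continuous paths.*

For $q>1$, this is the whole of Theorem 1 of Wang et al. (2026). For $q=1$, it differs only in the off-diagonal blocks at $u\ne s$, which are computed in (8) below. The next section shows that this difference is unavoidable.

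## 4. An Example with Correlated Limits

We use a binary marker that switches once, as in the illness–death models of the landmarking literature (Suresh et al., 2017). Let $T,\sigma,\eta_1,\eta_2$ be independent standard exponential variables, and set

$$
C=\min(\eta_1,\sigma+\eta_2),\qquad Z(t)=\big(I\{t\le\sigma\},\,I\{t>\sigma\}\big)^\top .
$$

Let $\mathcal F_t$ be generated by $Z(v)$, $I\{T\le v\}$ and $I\{C\le v\}$ for $v\le t$. Let $\tilde C$ be any constant in $(\tau,\infty]$. Thus the censoring rate rises from 1 to 2 at time $\sigma$, while $T$ is independent of $(C,Z)$.

**Proposition 2** *This example satisfies the model of Section 2.1 and Conditions (A1)–(A3) with $q=1$. However, $\rho_{TC}(0,s)\ne0$ for every $s\in(0,\tau]$. When $\tilde C=\infty$,*

$$
[\rho_{TC}(0,s)]_{21}=-\frac{9s^2}{2(1+s)(1+2s)} .
$$

The discrepancy comes from Lemma 10 of Wang et al. (2026). Its proof factors the conditional expectation of a product of two score increments, using the conditional independence of $T$ and $C$. Each increment, however, contains the at-risk indicator, which depends on both times.

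## 5. Discussion

The correction does not affect the limit distribution of a quantity that depends on $\alpha_0$ alone, such as the predictive survival probability. The probability of observing an event before censoring depends on both parameters at many horizons. When the covariates can jump, the delta method for that probability should use all four blocks in Theorem 1(ii). We have not assessed the size of the additional terms in applications.

The proof also explains why continuity removes those terms. Under (A1)–(A3), if the log-linear model holds at every landmark time and the covariates are continuous, then $R_j(t,u)=0$ almost surely. In other words, forecasts are never revised. Correlation between the two limits can arise only when new information changes the forecast.

## Appendix A. Technical Proofs

Put $L=e^{K_0K_1}$, so that $L^{-1}\le\lambda_{j,t}(u)\le L$ for $u\le\tau$. The letter $c$ denotes constants that depend only on the model and $\tau$. Outer expectations and probabilities are understood where needed. We use two textbook facts.

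**(F1)** *Bernstein's bound for a finite maximum* (van der Vaart, 1998, Lemma 19.33). If $|g_i|\le M$ and $Pg_i^2\le d^2$ for $i=1,\dots,N$, then

$$
E\max_{i\le N}|\mathbb G_ng_i|\le c\big\{d\sqrt{\log(1+N)}+Mn^{-1/2}\log(1+N)\big\}.
$$

**(F2)** *The finite-partition criterion* (van der Vaart, 1998, Theorem 18.14). Consider processes with bounded paths whose finite-dimensional distributions converge. Suppose that, for each $\epsilon>0$, the index set has a finite partition for which the probability of an oscillation above $\epsilon$ in some cell has limit superior at most $\epsilon$. Then the processes converge weakly in $\ell^\infty$ to a tight limit.

### A.1 Proof of Theorem 1

Lemma 3 records routine consequences of the model. Lemma 4 contains all the uniform limit theory.

**Lemma 3** *Under the conditions of Theorem 1, the following hold for $j\in\{T,C\}$ and $u\in[0,\tau]$.*

*(a) All moments of $X$ are finite, and $\delta_T\delta_C=0$ almost surely.*

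*(b) $E[R_j(t,u)\mid\mathcal F_{t-u}]=0$ for $t>u$.*

*(c) If $H$ is adapted and left-continuous with $|H(t)|\le c(1+t)$, then $E[\delta_jH(X)]=E\int_0^XH(t)\lambda_{j,t}(0)\,dt$.*

*In particular, $P\psi_j(u)=0$.*

**Proof** By (1), $P(X>t+\tau)\le e^{-\tau/L}P(X>t)$, so $X$ has exponential tails. Conditional independence and (1) give $P(T=C>t)=0$ for every $t>0$, and $T>0$ almost surely. This proves (a).

Let $A_h=\{t<X\le t+h,\ \delta_j=1\}$. For $j=T$, this event lies between $\{t<T\le t+h,\ C\wedge\tilde C>t+h\}$ and $\{t<T\le t+h,\ C\wedge\tilde C>t\}$, and the case $j=C$ is symmetric. Conditional independence and the definition of the forward intensity therefore give

$$
h^{-1}P(A_h\mid\mathcal F_{t-u})\to\lambda_{j,t-u}(u)\,P(X>t\mid\mathcal F_{t-u})\qquad(h\downarrow0).
$$

For $u=0$ and $h\le\tau$, the left side is at most $L$, by (1). Conditioning the limit for $u=0$ on $\mathcal F_{t-u}$ and comparing it with the display proves (b).

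For $a>0$ and $G\in\mathcal F_a$, it also follows that $t\mapsto P(G,X\le t,\delta_j=1)$ is Lipschitz on $[a,\infty)$, with right derivative $E[I_GI\{X>t\}\lambda_{j,t}(0)]$. Integration gives (c) for $H=I_GI_{(a,b]}$. The monotone class theorem extends it to nonnegative predictable $H$, and (a) allows signed $H$ of linear growth.

Finally, (c) and (b) give $P\psi_j(u)=\int_u^\infty E[Z(t-u)R_j(t,u)]\,dt=0$. ∎

**Lemma 4** *Under the conditions of Theorem 1, let $f$ range over the entries of $\psi_T,\psi_C,w_T,w_C$. Then $\|(\mathbb P_n-P)f\|\to0$ almost surely, and the processes $\mathbb G_nf$ jointly converge weakly to a tight centered Gaussian process.*

**Proof** *Partitions.* Let $f$ be an entry of $\psi_j$ or $w_j$. Let $V(u)$ be the total variation of $v\mapsto I\{X>v\}Z(X-v)$ on $[0,u]$. The integrands in $\psi_j$ and $w_j$ are bounded and are Lipschitz in $\gamma_j(u)$. Hence $\|f\|\le c(1+X)$ and

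$$
|f(u)-f(s)|\le \min\{2K_1,|V(u)-V(s)|\}+c(1+X)\big\{|u-s|+|\gamma_j(u)-\gamma_j(s)|\big\}. \tag{4}
$$

By (A2) and Jensen's inequality, $E|Z(t)-Z(s)|\le K_2^{1/q}|t-s|$. Summing over dyadic grids and using left-continuity, the expected total variation of $Z$ on $[0,r]$ is at most $K_2^{1/q}r$. Thus, for $k\ge1$, the nondecreasing function

$$
m_k(u)=E\big[V(u)I\{X\le4^k\}\big]
$$

is bounded by $K_1+K_2^{1/q}4^k$.

Cut $\mathbb R^{p+2}$ into cubes of side $4^{-k}$, and partition $[0,\tau]$ according to the cube that contains $(u,\gamma_j(u),m_k(u))$. There are at most $e^{ck}$ nonempty cells. Fix one point in each. For $u$ in a cell $J$, let $\pi_ku$ be that point, and put

$$
\Delta_k(u)=\min\Big\{2K_1,\ \sup_JV-\inf_JV\Big\}+c(1+X)4^{-k}.
$$

Since $V$ is nondecreasing, monotone convergence gives

$$
E\Big[\big(\sup_JV-\inf_JV\big)I\{X\le4^k\}\Big]=\sup_Jm_k-\inf_Jm_k\le4^{-k}.
$$

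The first term of $\Delta_k(u)$ therefore has second moment at most $2K_14^{-k}+4K_1^2P(X>4^k)$. By (4) and Markov's inequality,

$$
|f(u)-f(\pi_ku)|\le\Delta_k(u),\qquad P\Delta_k(u)^2\le c\,4^{-k}. \tag{5}
$$

*Strong law.* Whenever $|g|\le\Delta$,

$$
|(\mathbb P_n-P)g|\le|(\mathbb P_n-P)\Delta|+2P\Delta . \tag{6}
$$

Apply the ordinary strong law to the finitely many variables $f(\pi_ku)$ and $\Delta_k(u)$. By (5) and (6), $\limsup_n\|(\mathbb P_n-P)f\|\le c2^{-k}$ almost surely, for every $k$.

*Weak convergence.* Put $\bar{\mathbb G}_ng=\mathbb G_n(gI\{X\le n^{1/3}\})$. Since $EX^3<\infty$,

$$
E\|\mathbb G_nf-\bar{\mathbb G}_nf\|\le c\sqrt n\,E\big[(1+X)I\{X>n^{1/3}\}\big]\le cn^{-1/6}.
$$

Fix $k$, take $n$ so large that $r=\lceil\log_2n\rceil>k$, and write

$$
f(u)-f(\pi_ku)=\sum_{l=k}^{r-1}\{f(\pi_{l+1}u)-f(\pi_lu)\}+\{f(u)-f(\pi_ru)\}.
$$

As $u$ varies, the $l$th summand ranges over at most $e^{cl}$ functions. Each has $L_2(P)$ norm at most $c2^{-l}$ by (5), and each is bounded by $cn^{1/3}$ after truncation. For the last term, the truncated form of (6) gives

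$$
|\bar{\mathbb G}_n\{f(u)-f(\pi_ru)\}|\le|\bar{\mathbb G}_n\Delta_r(u)|+c\sqrt n\,2^{-r},
$$

and the functions $\Delta_r(u)$ satisfy the same three bounds with $l=r$. Hence (F1) yields

$$
E\sup_u|\mathbb G_n\{f(u)-f(\pi_ku)\}|\le c\sum_{l=k}^r\big(2^{-l}\sqrt l+l\,n^{-1/6}\big)+cn^{-1/6}.
$$

The right side tends to zero as $n\to\infty$ and then $k\to\infty$. Markov's inequality and the multivariate central limit theorem now verify (F2), with one copy of $[0,\tau]$ for each entry $f$. ∎

**Proof of Theorem 1:** *Parts (i) and (ii).* Fix $j$ and put $U_n(u)=\mathbb P_n\psi_j(u)$. The gradient of (3) at $\gamma_j(u)+h$ is exactly $U_n(u)-H_n(u,h)h$, where

$$
H_n(u,h)=\mathbb P_n\int_0^{(X-u)_+}Z(t)Z(t)^\top\lambda_{j,t}(u)\Big\{\int_0^1e^{v\,h^\top Z(t)}dv\Big\}dt .
$$

Since $|Z|\le K_1$, we have, in the order of symmetric matrices,

$$
e^{-K_1|h|}\,\mathbb P_nw_j(u)\preceq H_n(u,h)\preceq e^{K_1|h|}\,\mathbb P_nw_j(u). \tag{7}
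$$

Put $b=\lambda_{\min}/(2L)$. By (A1)–(A3), $2bI_p\preceq W_j(u)\preceq cI_p$ for all $u\in[0,\tau]$. By Lemmas 3 and 4, almost surely, $\|U_n\|\to0$ and $\|\mathbb P_nw_j-W_j\|\to0$. Thus, for large $n$, we have $\mathbb P_nw_j(u)\succeq bI_p$ for all $u$, and (3) is strictly concave.

Fix $\epsilon\in(0,1]$. For large $n$, simultaneously for all $u$ and all $|h|=\epsilon$,

$$
h^\top\{U_n(u)-H_n(u,h)h\}\le\epsilon\|U_n\|-be^{-K_1}\epsilon^2<0 .
$$

The maximum of (3) over the closed $\epsilon$-ball about $\gamma_j(u)$ is therefore attained in the interior. By strict concavity, that point is the unique global maximizer. This proves (i).

The gradient vanishes at $\hat h_n(u)=\hat\gamma_{j,n}(u)-\gamma_j(u)$. Since $P\psi_j(u)=0$, this means that

$$
\sqrt n\,\hat h_n(u)=H_n(u,\hat h_n(u))^{-1}\,\mathbb G_n\psi_j(u).
$$

By (7) and (i), the inverse matrix converges uniformly to $W_j(u)^{-1}$. Lemma 4 and Slutsky's lemma, applied jointly to $j=T$ and $j=C$, prove (ii).

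*Part (iii).* Expand $\psi_T(u)\psi_C(s)^\top$ into four terms. The term containing $\delta_T\delta_C$ vanishes. Apply Lemma 3(c) to the two terms containing a single $\delta_j$. Write the fourth, $B_T(X,u)B_C(X,s)^\top$, as the integral over $[0,X]$ of the derivative of $t\mapsto B_T(t,u)B_C(t,s)^\top$. Collecting terms gives

$$
\begin{aligned}
\varrho_{TC}(u,s)={}&-\int_u^\infty E\big[R_T(t,u)\,Z(t-u)B_C(t,s)^\top\big]dt\\
&-\int_s^\infty E\big[R_C(t,s)\,B_T(t,u)Z(t-s)^\top\big]dt .
\end{aligned}\tag{8}
$$

Fubini's theorem applies because $EX^2<\infty$. Both $Z(t-u)$ and $B_j(t,u)$ are $\mathcal F_{t-u}$-measurable. By Lemma 3(b), the right side of (8) is therefore zero when $u=s$.

It remains to show that $R_j(t,u)=0$ almost surely if $q>1$ or $Z$ is continuous. We adapt the classical proof that a continuous martingale of finite variation is constant. Fix $t>u$, and for $i=0,\dots,m$ put

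$$
t_i=t-u+iu/m,\qquad \xi_i=\lambda_{j,t_i}(t-t_i).
$$

Use the inner product $\langle\xi,\zeta\rangle=E[I\{X>t\}\xi\zeta]$. By Lemma 3(b), $\xi_i$ is the orthogonal projection of $\xi_m$ onto the $\mathcal F_{t_i}$-measurable variables. These spaces increase with $i$, so the increments $\xi_{i+1}-\xi_i$ are orthogonal, and $\xi_i$ is also the projection of $\xi_{i+1}$. In particular, $\xi_i$ is at least as close to $\xi_{i+1}$ as the variable $\exp\{\gamma_j(t-t_{i+1})^\top Z(t_i)\}$ is. Hence

$$
E\,R_j(t,u)^2=\sum_{i<m}E\big[I\{X>t\}(\xi_{i+1}-\xi_i)^2\big]\le (LK_0)^2\,E\sum_{i<m}|Z(t_{i+1})-Z(t_i)|^2 .
$$

If $q>1$, the right side is at most $cm^{1-\min(q,2)}$, by (A2) together with boundedness of $Z$ when $q\le2$, or with Jensen's inequality when $q>2$. It therefore tends to zero as $m\to\infty$.

If $Z$ is continuous, bound the last sum by $\max_i|Z(t_{i+1})-Z(t_i)|$ times the total variation of $Z$ on $[0,t]$. That variation is integrable, as shown in the proof of Lemma 4, so the right side tends to zero by dominated convergence.

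In both cases, (8) vanishes. Since $\varrho_{CT}(u,s)=\varrho_{TC}(s,u)^\top$, this proves (iii). ∎

### A.2 Proof of Proposition 2

Because $T$ is independent of $(C,Z)$, conditional independence holds at every landmark time, and $\lambda_{T,t}(u)=1$. On $\{C>t\}$, memorylessness gives

$$
P(C>t+u\mid\mathcal F_t)=\begin{cases}(1+u)e^{-2u},&t\le\sigma,\\ e^{-2u},&t>\sigma .\end{cases}
$$

Thus (1) and (2) hold with the bounded parameters

$$
\alpha_0(u)=0,\qquad \beta_0(u)=\Big(\log\frac{1+2u}{1+u},\ \log2\Big)^\top .
$$

We have $|Z|=1$ and $E|Z(t)-Z(s)|\le\sqrt2\,|t-s|$. The matrix in (A2) is diagonal, and both diagonal entries are positive because $P(X>\tau+\sigma)>0$. The densities of $T$ and $C$ are $e^{-t}$ and $(1+2t)e^{-2t}$, and $X\le T$. Hence (A1)–(A3) hold with $q=1$.

We evaluate the $(2,1)$ entry of (8) at $u=0$. The first integral vanishes because $R_T=0$. The second coordinate of $B_T(t,0)$ is $(t-\sigma)_+$, and the first coordinate of $Z(t-s)$ is $I\{t-s\le\sigma\}$. On $\{t-s\le\sigma<t<X\}$,

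$$
R_C(t,s)=2-\frac{1+2s}{1+s}=\frac1{1+s}.
$$

For $0<v<t<\tilde C$, independence gives

$$
P(\sigma\in dv,\ X>t)=e^{-v}\,e^{-t}\,e^{-t}\,e^{-(t-v)}\,dv=e^{-3t}\,dv .
$$

Therefore, for $0<s\le\tau$,

$$
[\varrho_{TC}(0,s)]_{21}=-\frac1{1+s}\int_s^{\tilde C}e^{-3t}\int_{t-s}^t(t-v)\,dv\,dt=-\frac{s^2\,(e^{-3s}-e^{-3\tilde C})}{6(1+s)}<0 .
$$

The matrices $W_T(0)$ and $W_C(s)$ are diagonal and positive definite, so $[\rho_{TC}(0,s)]_{21}<0$. When $\tilde C=\infty$,

$$
\begin{aligned}
{}[W_T(0)]_{22}&=\int_0^\infty te^{-3t}dt=\frac19,\\
[W_C(s)]_{11}&=\frac{1+2s}{1+s}\int_0^\infty(1+s)e^{-3(t+s)}dt=\frac{(1+2s)e^{-3s}}3 .
\end{aligned}
$$

Dividing by these two entries gives the stated value. ∎
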